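# Worst-Case Band Gap Gain in Multiband WiFi Sensing via a Sharp Multiplicity Bound for Exponential Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiband WiFi sensing fuses $M$ narrow subbands to resolve paths that no single subband can resolve. The resulting gain is usually measured at a given channel. We ask how much of it can be guaranteed over all $K$-path channels. One subband of width $B$ amplifies noise by a factor of order $B^{-(2K-1)}$, and a second subband does not improve this exponent. We prove that, for $M\ge3$ calibrated subbands and almost all carriers, the exponent is at most $\lfloor(4K-2)/M\rfloor$. This value is exact once the paths may have an arbitrarily small frequency-dependent attenuation. Without attenuation, the exponent is at least $\lfloor(3K-1)/(M+1)\rfloor$. Part of the gain survives unknown initial phases. The upper bounds follow from a sharp theorem on zeros: on almost every finite set of real points, every exponential polynomial with $L$ terms has at most $2L-2$ zeros, counted with multiplicity, whatever its complex exponents.

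**Index Terms:** WiFi sensing, multiband fusion, super-resolution, exponential polynomials, multiplicity estimates.

## I. Introduction

WiFi devices can measure a channel on several non-contiguous subbands and so span an aperture much wider than any one subband. Hu, Liu, Wan, Han and Zhao [1] exploit this with two signal models. Their *coarse* model gives each path a separate gain in every subband and uses only the bandwidth aperture. Their *refined* model keeps the carrier phases and also uses the band gap aperture. In their simulations, the accuracy improves as the gap grows.

The refined model also has an oscillating likelihood, so a channel far from the true one may fit the data almost perfectly. This raises the question studied here: *how much better than the coarse model is the refined model, once all such ambiguities are counted?*

The difference of two $K$-path responses is a sum of at most $2K$ exponentials. It is small on narrow subbands when it vanishes to high order at every carrier. We must therefore bound multiplicities at several points, with no restriction on the product of band gap and delay spread. Table I summarizes the closest earlier work.

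**Table I. Related results.**

| Category | Publications | Result | Limitation for our question |
|---|---|---|---|
| Multiband performance bounds | [2], [3] | Cramér–Rao bounds for two paths and a Ziv–Zakai bound for one path | No global guarantee for multipath |
| Single-band super-resolution | [4], [5] | Sharp noise amplification for clustered sources | One contiguous band |
| Zero counts and discrete Turán inequalities | [6], [7] | Bounds on zeros and recovery from irregular samples | Contain the product of aperture and delay spread |
| Generic identifiability | [8] | $2p+1$ generic samples identify $p$ analytic parameters | Does not control multiplicities |

The dimension argument of [8] allows at most $2L-2$ *distinct* zeros among generic points. It gains one condition per generic point, but nothing from a derivative at a point already used. Combined with the classical bound $L-1$ for a single zero, it gives a total multiplicity quadratic in $L$. To our knowledge, no linear bound independent of the exponents was known. Our contributions are the following.

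- **A sharp multiplicity bound.** We prove the bound $2L-2$ with multiplicities. It is attained at almost every set of $M$ carriers whenever $M\ge2$ divides $2L-2$.
- **The worst-case gain of the refined model.** We determine the noise amplification exponent exactly for the all-pole model of [9], and give bounds with the same $K/M$ scaling for real delays.
- **A gain without phase calibration.** For $K\ge2$, three subbands improve on the coarse model even when their initial phases are unknown.

Section II formulates the problem and Section III presents the multiplicity bound. Section IV applies it to sensing, Section V compares the models, and Section VI concludes. The proofs are in the Appendix.

*Notations:* $j=\sqrt{-1}$, $D$ is differentiation, $x_+=\max(x,0)$, and $\operatorname{ord}_z g$ is the order of vanishing of $g$ at $z$. The number of zeros of $g$ in the closed disc with center $z$ and radius $\rho\ge0$, counted with multiplicity, is $Z(g;z,\rho)$. Positive constants $C$ may change from line to line.

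## II. System Model and Problem Formulation

### A. System Model

The frequency response of a $K$-path channel is

$$H(f)=\sum_{k=1}^K\alpha_k e^{-j2\pi f\tau_k},$$

with nonzero complex gains $\alpha_k$ and distinct delays $\tau_k$. There are $M\ge2$ subbands of width $B$, with distinct carriers $f_1,\dots,f_M$ and $N\ge2K$ subcarriers each. We observe

$$Y_m^{(n)}=e^{j\phi_m}H(f_m+nB/N)+w_m^{(n)},\qquad 0\le n<N. \tag{1}$$

This is the refined model of [1] with the timing errors compensated. We call it *calibrated* if the phases $\phi_m$ are known.

We allow $|\operatorname{Im}\tau_k|\le\eta$. The channel of [1] has $\eta=0$. For $\eta>0$, the amplitude of a path may vary exponentially with frequency, as in the all-pole model [9].

A *channel class* $\Theta$ is a compact set of admissible parameter vectors $\theta=(\boldsymbol\alpha,\boldsymbol\tau)$. Within a class, the delays are bounded and separated, and the gains are bounded above and away from zero.

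### B. Problem Formulation

Let $\mathbf h,\tilde{\mathbf h}$ be the noiseless data of $\theta,\tilde\theta$. Put $d(\theta,\tilde\theta)=\min_\pi\max_k|\tau_k-\tilde\tau_{\pi(k)}|$, where $\pi$ runs over permutations. The *noise amplification* is

$$\kappa_\Theta(B)=\sup_{\theta,\tilde\theta\in\Theta,\ d(\theta,\tilde\theta)>0}\frac{d(\theta,\tilde\theta)}{\|\mathbf h-\tilde{\mathbf h}\|_\infty}.$$

If the phases are unknown, the supremum also runs over the phases of both channels.

When $\|\mathbf w\|_\infty\le\varepsilon$, the estimator minimizing the residual has delay error at most $2\kappa_\Theta\varepsilon$. Conversely, at noise level $\|\mathbf h-\tilde{\mathbf h}\|_\infty/2$, every estimator errs by at least $d(\theta,\tilde\theta)/2$ on one of the two channels.

The *exponent* $\nu_\eta$ of the calibrated model is the infimum of all $\nu$ such that, for every class $\Theta$,

$$\kappa_\Theta(B)=O(B^{-\nu})\qquad(B\to0).$$

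We write $\nu_\eta^\phi$ for the exponent with unknown phases. The carriers and the class are fixed in this limit, and the product of band gap and delay spread is arbitrary.

**Remark 1.** The function

$$\bigl(1-e^{-j2\pi(f-f_1)/F}\bigr)^{2K-1} \tag{2}$$

has $2K$ terms and a zero of order $2K-1$ at each point of the raster $f_1+F\mathbb Z$. It is the difference of two $K$-path responses with disjoint real delays. Carriers on a raster therefore have exponent at least $2K-1$, and any two carriers lie on a raster.

In the coarse model the gains may change between subbands, so $f_1$ in (2) can be replaced by $f_m$ in subband $m$. The same lower bound then holds for all carriers. By Lemma 6 below, one subband already achieves $2K-1$, so the exponent is exactly $2K-1$ in both cases.

## III. Zeros of Exponential Polynomials at Generic Carriers

### A. Regular Configurations

An *exponential polynomial* is a nonzero finite sum $g(z)=\sum_\lambda p_\lambda(z)e^{\lambda z}$ with distinct complex exponents $\lambda$ and nonzero polynomials $p_\lambda$. Its *length* and *spread* are

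$$L(g)=\sum_\lambda(\deg p_\lambda+1),\qquad R(g)=\max_{\lambda,\lambda'}|\lambda-\lambda'|.$$

It solves a linear differential equation of order $L(g)$ with constant coefficients, so

$$\operatorname{ord}_z g\le L(g)-1. \tag{3}$$

A *configuration* is a vector $\mathbf z\in\mathbb C^M$ with distinct entries. It is *convex* if every entry is an extreme point of the convex hull of the entries. It is *$L$-regular* if

$$\sum_m\operatorname{ord}_{z_m}g\le2L(g)-2\qquad\text{whenever }L(g)\le L.$$

Regularity is invariant under relabeling and under $z\mapsto az+b$ with $a\neq0$.

Although the carriers are real, we work with convex configurations in $\mathbb C$, on which large exponents can be controlled. Let $\mathbf z_i=(z_{m,i})_m$ be configurations with minimum distances $\delta_i$. An *excess sequence of length $L$* on them consists of exponential polynomials $g_i$ of length $L$ and radii $\rho_i\ge0$, defined for infinitely many $i$, such that

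$$\rho_iR(g_i)\to0,\qquad \rho_i/\delta_i\to0,\qquad \sum_m Z(g_i;z_{m,i},\rho_i)\ge2L-1.$$

### B. Multiplicity Analysis

The first lemma prevents counterexamples from escaping to infinite spread. The second produces one regular configuration.

**Lemma 2 (Compactness).** *Let $\mathbf z_i$ converge to a convex configuration $\mathbf z$.*

1. *If $\mathbf z$ is $(L-1)$-regular, every excess sequence of length $L$ has bounded spread.*
2. *If $\mathbf z$ is $L$-regular, there is no excess sequence of length at most $L$.*

**Lemma 3 (Splitting a vertex).** *For each $L$ there is $\beta>0$ with the following property. Let $M\ge3$, and let $(z_1,\dots,z_{M-2},0)$ be convex and $L$-regular, with $|\operatorname{Re}z_m|<\beta\operatorname{Im}z_m$ for $m\le M-2$. Then $(z_1,\dots,z_{M-2},0,\epsilon)$ is convex and $L$-regular for all small $\epsilon>0$.*

These lemmas are proved in Appendices A and B. Analytic geometry then extends regularity from one configuration to almost all.

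**Theorem 4 (Multiplicity bound).** *For almost every $(f_1,\dots,f_M)\in\mathbb R^M$, every exponential polynomial $g$ satisfies*

$$\sum_{m=1}^M\operatorname{ord}_{f_m}g\le2L(g)-2.$$

The exceptional set does not depend on $g$, so the exponents may be chosen after the carriers. The proof is in Appendix C.

**Theorem 5 (Sharpness).** *Let $M\ge3$ and $r\ge1$, and let $f_1,\dots,f_M\in\mathbb R$ be linearly independent over $\mathbb Q$. In each case below there is a sum $g(z)=\sum_{k=1}^L a_ke^{\lambda_kz}$, with distinct exponents and nonzero coefficients, such that $\operatorname{ord}_{f_m}g\ge r$ for all $m$.*

1. *If $Mr\le2L-2$, then $\max_k|\operatorname{Re}\lambda_k|$ can be made arbitrarily small.*
2. *If $L=2K$ and $(M+1)r\le3K-1$, then all $\lambda_k$ can be taken purely imaginary.*

Appendix D gives the construction.

## IV. Noise Amplification of the Refined Model

The next lemma connects samples, derivatives and delays. For two channels put $\tilde\lambda_k=-j2\pi\tilde\tau_k$ and

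$$\Pi(s)=\prod_{k=1}^K(s-\tilde\lambda_k),\qquad W=\Pi(D)H=\Pi(D)(H-\tilde H).$$

Here $\Pi(D)$ is Prony's annihilating filter for $\tilde H$.

**Lemma 6 (Samples, derivatives and delays).**

1. *Let $g$ have length at most $2K$ and exponents in a fixed bounded set. Uniformly in $g$, $f$, $N\ge2K$ and small $B$,*
$$B^q|g^{(q)}(f)|\le C\max_{0\le n<N}|g(f+nB/N)|,\qquad 0\le q<2K.$$
2. *Uniformly over a channel class, $d(\theta,\tilde\theta)\le C\max_{q<K}|W^{(q)}(f_1)|$.*

**Theorem 7 (Calibrated subbands).** *Let $M\ge2$. For almost all carriers and every channel class,*

$$\kappa_\Theta(B)\le CB^{-\lfloor(4K-2)/M\rfloor}$$

*for small $B$, uniformly in $N\ge2K$. Moreover,*

$$\nu_\eta=\left\lfloor\frac{4K-2}{M}\right\rfloor\ \text{ for every }\eta>0,\qquad
\left\lfloor\frac{3K-1}{M+1}\right\rfloor\le\nu_0\le\left\lfloor\frac{4K-2}{M}\right\rfloor .$$

*Each lower bound is witnessed by one pair of channels that does not depend on $B$.*

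**Theorem 8 (Unknown initial phases).** *For $M\ge2$, almost all carriers and every $\eta\ge0$,*

$$\nu_\eta\le\nu^\phi_\eta\le K+\left\lfloor\frac{2K-2}{M}\right\rfloor .$$

These three statements are proved in Appendix E. Together with Remark 1, they show that for $K\ge2$ and almost all carriers, the refined model has a smaller exponent than the coarse model exactly when $M\ge3$. This holds with or without phase calibration.

## V. Performance Comparison

Table II evaluates the results for four paths.

**Table II. Noise amplification exponents for $K=4$.**

| Model | $M=2$ | $M=3$ | $M=4$ | $M=8$ | $M=15$ |
|---|---|---|---|---|---|
| Coarse model, or carriers on a raster | 7 | 7 | 7 | 7 | 7 |
| Generic carriers, calibrated, $\eta>0$ | 7 | 4 | 3 | 1 | 0 |
| Generic carriers, calibrated, $\eta=0$ | 7 | 2 to 4 | 2 or 3 | 1 | 0 |
| Generic carriers, unknown phases | 7 | $\le6$ | $\le5$ | $\le4$ | $\le4$ |

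The same exponents govern Gaussian noise when $N$ is fixed. Least squares has delay error at most $2\kappa_\Theta\|\mathbf w\|_2$. A pair of channels whose difference vanishes to order $\nu$ at all carriers has Kullback–Leibler divergence $O(B^{2\nu}\,\mathrm{SNR})$. For $\eta>0$, the worst-case SNR needed for resolution therefore scales as $B^{-2\nu_\eta}$. With four paths, halving $B$ asymptotically costs about 42 dB with two subbands and 24 dB with three.

The two-band entries are consistent with the gains reported in [1]–[3], which concern particular channels. The bad pair (2) needs delays spread over $(2K-1)/F$. For a fixed class, our upper bounds persist under small perturbations of the carriers, so a sufficiently fine raster contains good carriers for that class.

The constants are not explicit and depend on the carriers and the class. The pairs supplied by Theorem 5 may also need a large delay range.

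## VI. Conclusions

At generic carriers, multiple zeros of an exponential polynomial obey the same bound $2L-2$ as distinct zeros. As a result, $M$ calibrated subbands reduce the worst-case exponent from $2K-1$ to $\lfloor(4K-2)/M\rfloor$, and this is exact for the all-pole model. We have not determined the exact exponent in general for real delays or for unknown phases. Our upper bounds also do not cover the unknown timing errors of [1].

## Appendix

### A. Proof of Lemma 2

We first develop a rescaling argument that is also used in Appendix B. It builds on the classical principle that zeros of an exponential sum occur where several terms have comparable size [10]. We pass to subsequences freely, and inequalities between zero counts are meant for large $i$.

Multiplication by a nonzero exponential preserves zeros, length and spread. We therefore assume that $0$ is an exponent of each $g_i$. Write $\|g\|_z=\max_{|v|\le1}|g(z+v)|$. We use two elementary facts.

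**(F1)** Suppose that $g_i$ has length at most $L$, uniformly bounded exponents and $\|g_i\|_0=1$. Then a subsequence converges locally uniformly to an exponential polynomial of length at most $L$, whose exponents are limits of exponents of $g_i$. Indeed, Cauchy's estimates bound the initial data of the differential equations, and solutions depend continuously on the data and coefficients.

**(F2)** If $g$ has length $L$ and exponents of modulus at most $\chi\le1$, then

$$\|g\|_{z'}\le C_L(1+|z'-z|)^{L-1}e^{\chi|z'-z|}\|g\|_z .$$

To see this, list the exponents with multiplicity and use Newton's formula

$$g(z+w)=\sum_{q<L}\bigl[(D-\lambda_1)\cdots(D-\lambda_q)g\bigr](z)\,\psi_q(w).$$

Here $\psi_q(w)$ is the divided difference of $\lambda\mapsto e^{\lambda w}$ at $\lambda_1,\dots,\lambda_{q+1}$, so $|\psi_q(w)|\le|w|^qe^{\chi|w|}/q!$.

*Clusters.* Let $g_i$ have length $L$ and spread $R_i\to\infty$. We may assume that its exponents divided by $R_i$ converge. Their distinct limits $\mu_c$, of which there are at least two, split the function as

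$$g_i=\sum_c g_{c,i},\qquad L(g_{c,i})=L_c<L,\qquad\sum_cL_c=L,\qquad R(g_{c,i})=o(R_i).$$

Define the size of cluster $c$ at $z$ by

$$A_{c,i}(z)=\max_{|v|\le1}\bigl|e^{-\mu_cv}g_{c,i}(z+v/R_i)\bigr|.$$

Take finitely many sequences $z_{m,i}\to z_m$ with $R_i|z_{m,i}-z_{m',i}|\to\infty$ for $m\ne m'$. By (F1), the function $e^{-\mu_cv}g_{c,i}(z_{m,i}+v/R_i)/A_{c,i}(z_{m,i})$ converges to a nonzero polynomial $p_{c,m}(v)$. Its degree $d_{c,m}$ is less than $L_c$.

We may also assume that $A_{c,i}(z_{m,i})/\max_{c'}A_{c',i}(z_{m,i})\to\gamma_{c,m}$. Call $c$ *active* at $m$ if $\gamma_{c,m}>0$, and let $I_c$ be the set of such $m$. After normalization, $g_i(z_{m,i}+v/R_i)$ converges to the nonzero function

$$G_m(v)=\sum_{c:\,m\in I_c}\gamma_{c,m}\,p_{c,m}(v)e^{\mu_cv}.$$

If $\rho_iR_i\to0$, Hurwitz's theorem and (3) give

$$Z(g_i;z_{m,i},\rho_i)\le\sum_{c:\,m\in I_c}(d_{c,m}+1)-1. \tag{4}$$

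Hurwitz's theorem also gives, for a large enough constant $C$,

$$d_{c,m}\le Z(g_{c,i};z_{m,i},C/R_i). \tag{5}$$

*Where a cluster can be active.* The exponents of $e^{-\mu_cv}g_{c,i}(v/R_i)$ tend to zero. Applying (F2) to it in both directions gives, for $m\neq m'$,

$$\log\frac{A_{c,i}(z_{m,i})}{A_{c,i}(z_{m',i})}
=R_i\operatorname{Re}\bigl(\mu_c(z_{m,i}-z_{m',i})\bigr)+o\bigl(R_i|z_{m,i}-z_{m',i}|\bigr). \tag{6}$$

Normalize $g_i$ so that $\max_cA_{c,i}(z_{1,i})=1$. Along a subsequence,

$$R_i^{-1}\log A_{c,i}(z_{m,i})\to\ell_c(z_m),\qquad \ell_c(z)=u_c+\operatorname{Re}(\mu_cz),$$

where the $u_c\in[-\infty,\infty)$ are not all $-\infty$. Let $J_c$ be the set of limit points $z_m$ at which $\ell_c=\max_{c'}\ell_{c'}$. Then $m\in I_c$ implies $z_m\in J_c$.

Suppose that the distinct limit points form a convex configuration of $M'\ge2$ points. We claim that

$$\sum_c(|J_c|-2)_+\le M'-2. \tag{7}$$

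The function $\ell_c$ is maximal throughout $\operatorname{conv}J_c$. Since the slopes $\mu_c$ are distinct, these polygons have disjoint interiors. Their angles at any vertex thus add up to at most the angle of the full polygon there. A convex polygon with $n\ge3$ vertices has angle sum $(n-2)\pi$, which proves (7).

*Proof of the lemma.* We use induction on $L$. Functions of length one have no zeros, so the case $L=1$ is clear.

For 1), suppose that an excess sequence has $R_i\to\infty$. The radii $C/R_i$ tend to zero, and so does $R(g_{c,i})\,C/R_i$. Statement 2) for smaller lengths and (5) therefore give $\sum_m d_{c,m}\le2L_c-2$. By (4) and (7),

$$\sum_mZ(g_i;z_{m,i},\rho_i)\le\sum_c\bigl(2L_c-2+|I_c|\bigr)-M\le2L+(M-2)-M=2L-2. \tag{8}$$

This is a contradiction.

For 2), smaller lengths are excluded by induction. An excess sequence of length $L$ has bounded exponents by 1). By (F1) and Hurwitz's theorem, a normalized limit has length at most $L$ and total order at least $2L-1$ on $\mathbf z$. This contradicts regularity. ∎

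### B. Proof of Lemma 3

We need a version of Rolle's bound for nearly real exponents.

**Lemma 9.** *For each $L$ there is $\beta>0$ with the following property. Suppose that $L(g)\le L$ and that every difference $\lambda$ of two exponents of $g$ satisfies $|\operatorname{Im}\lambda|\le\beta|\operatorname{Re}\lambda|$. Then $\operatorname{ord}_0g+\operatorname{ord}_tg\le L(g)-1$ for all $t>0$.*

*Proof.* By scaling, take $t=1$. It suffices to exclude, for each $L$, a sequence $g_i$ of length $L$ that satisfies the sector condition with $\beta_i\to0$ and has

$$Z(g_i;0,\rho_i)+Z(g_i;1,\rho_i)\ge L,\qquad\rho_i\to0,\qquad\rho_iR(g_i)\to0.$$

We use induction on $L$, the case $L=1$ being clear.

If the spread is bounded, (F1) gives a limit with real exponents, length at most $L$, and at least $L$ real zeros. Its real or imaginary part on $\mathbb R$ is nonzero and has the same properties. This contradicts the classical consequence of Rolle's theorem that a real exponential polynomial with real exponents has fewer real zeros than its length.

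If the spread tends to infinity, the slopes $\mu_c$ are real and distinct. By (6), at most one cluster is active at both $0$ and $1$. By induction and (5), the two degrees of cluster $c$ add up to at most $L_c-1$. Hence (4) bounds the zero count by $\sum_c(L_c-1+|I_c|)-2\le L-1$. ∎

Take $\beta$ from Lemma 9. For small $\epsilon$, the points $z_1,\dots,z_{M-2}$ remain extreme and $[0,\epsilon]$ is an edge of the convex hull. The new configuration is therefore convex.

Suppose that regularity fails along $\epsilon_i\to0$. Then the configurations $(z_1,\dots,z_{M-2},0,\epsilon_i)$ carry an excess sequence of length at most $L$, with radii zero. Among all excess sequences on them, choose one, $(g_i,\rho_i)$, of minimal length $L'$. We may assume that $\epsilon_iR_i\to t\in[0,\infty]$.

*Case $t=0$.* Enlarge the radii to $\rho_i+\epsilon_i$. The disc at $0$ then contains the last two original discs, which are disjoint. This gives an excess sequence on the fixed configuration $(z_1,\dots,z_{M-2},0)$, contrary to Lemma 2.

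In the other two cases $R_i\to\infty$, and we form clusters as in Appendix A. We use all $M$ point sequences if $t=\infty$, and omit $\epsilon_i$ if $t<\infty$. Either way, (7) holds with $M'=M-1$.

Call a cluster *hidden* if $J_c=\{0\}$, and *exposed* if $J_c$ contains $0$ and another point. Let $c\ne c'$ be exposed, with nonzero points $z\in J_c$ and $z'\in J_{c'}$, and put $\mu=\mu_c-\mu_{c'}$. Since $\ell_c(0)=\ell_{c'}(0)$, we have $\operatorname{Re}(\mu z)\ge0\ge\operatorname{Re}(\mu z')$. So $\operatorname{Re}(\mu w)=0$ for some $w$ on the segment $[z,z']$. As $|\operatorname{Re}w|<\beta\operatorname{Im}w$, we obtain

$$|\operatorname{Im}(\mu_c-\mu_{c'})|\le\beta|\operatorname{Re}(\mu_c-\mu_{c'})|. \tag{9}$$

*Case $t=\infty$.* By (6), all clusters active at both $0$ and $\epsilon_i$ have the same $\operatorname{Re}\mu_c$. By (9), at most one of them is exposed, and it has $|I_c|\le|J_c|+1$. The others are hidden and have $|I_c|=2$. Every remaining cluster has $|I_c|\le|J_c|$. Thus

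$$\sum_c(|I_c|-2)_+\le(M-3)+1.$$

Since $C/R_i=o(\epsilon_i)$, the minimality of $L'$ and (5) give $\sum_md_{c,m}\le2L_c-2$. The computation (8) again bounds the zero count by $2L'-2$, a contradiction.

*Case $0<t<\infty$.* Let $G=G_{M-1}$ be the rescaled limit at $0$. The last two discs contain at most $\operatorname{ord}_0G+\operatorname{ord}_tG$ zeros.

Let $L_h$ be the total length of the hidden clusters, and apply $\prod_{c\text{ hidden}}(D-\mu_c)^{L_c}$ to $G$. This removes the hidden terms, preserves the degrees of the others, and lowers each order of vanishing by at most $L_h$. The remaining terms are exposed. By (9) and Lemma 9,

$$\operatorname{ord}_0G+\operatorname{ord}_tG\le2L_h+\sum_{c\text{ exposed},\ M-1\in I_c}(d_{c,M-1}+1)-1. \tag{10}$$

If no term remains, (10) follows from (3).

Hidden clusters are inactive at $z_1,\dots,z_{M-2}$. For every other cluster, (5) and Lemma 2 on the fixed configuration give $\sum_{m\le M-1}d_{c,m}\le2L_c-2$. Adding (4) for $m\le M-2$ to (10) bounds the zero count by

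$$2L_h+\sum_{c\text{ not hidden}}\bigl(2L_c-2+|J_c|\bigr)-(M-1)\le2L'+(M-3)-(M-1)=2L'-2 .$$

This is again a contradiction. ∎

### C. Proof of Theorem 4

We use two standard results [11]. The image of a complex analytic set under a proper holomorphic map is analytic (Remmert's theorem). An analytic subset of a connected complex manifold is either the whole manifold or has an open, dense, connected complement.

Fix $L$. Consider triples $(\mathbf z,\boldsymbol\lambda,[\mathbf a])$, where $\mathbf z$ is a configuration, $\boldsymbol\lambda\in\{0\}\times\mathbb C^{L-1}$ and $[\mathbf a]\in\mathbb{CP}^{L-1}$. Let $g$ solve $\prod_k(D-\lambda_k)g=0$ with initial data $\mathbf a$ at $0$. Let $\Sigma$ be the set of triples with $\sum_m\operatorname{ord}_{z_m}g\ge2L-1$.

The set $\Sigma$ is analytic. Indeed, it is a finite union, over $\sum_m r_m=2L-1$, of the sets defined by the holomorphic equations $g^{(q)}(z_m)=0$ for $q<r_m$. Let $\pi$ be its projection to $\mathbf z$.

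*Convex configurations.* Let $U_M$ be the open set of convex configurations labeled counterclockwise, where $U_2$ consists of all pairs of distinct points. It is connected. For $M\ge3$, we can interpolate the edge lengths of a polygon, keeping their directions, until it circumscribes a circle. We can then interpolate its exterior angles until it is regular.

Let $U_{M,L}\subseteq U_M$ be the set of $L$-regular members. We claim that it is open, dense in $U_M$, and connected. For $M=2$ or $L=1$ it equals $U_M$, by (3). Assume the claim for $(M-1,L)$ and $(M,L-1)$.

First, $U_{M,L}$ is nonempty. By density, some member of $U_{M-1,L}$ has a vertex with angle less than $2\arctan\beta$; when $M-1=2$, take either endpoint. A similarity puts this configuration in the position required by Lemma 3. That lemma gives a member of $U_{M,L}$ after relabeling.

Second, $\pi$ is proper over $U_{M,L-1}$. Take a sequence in $\Sigma$ whose configurations lie in $U_{M,L-1}$ and converge there. By $(L-1)$-regularity, each $g_i$ has length exactly $L$, so every entry of $\boldsymbol\lambda_i$ is one of its exponents. Lemma 2 with radii zero bounds $\boldsymbol\lambda_i$, and $\mathbb{CP}^{L-1}$ is compact.

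The image of $\pi$ in $U_{M,L-1}$ is exactly $U_{M,L-1}\setminus U_{M,L}$. It is analytic by Remmert's theorem, and it is not the whole of $U_{M,L-1}$. This proves the claim.

*Real configurations.* Write $\Sigma$ as a countable union of complex manifolds on each of which $\pi$ has constant rank. This is done by repeatedly separating off the singular set and the set where the rank drops.

The image of a piece of rank less than $M$ lies in countably many local complex hypersurfaces. It therefore meets $\mathbb R^M$ in a null set.

The image of a piece of rank $M$ is open. Suppose that it contains a real configuration $(f_m)_m$. It then contains a neighborhood of $(f_m+j\epsilon f_m^2)_m$ for some small $\epsilon>0$. These points lie on a parabola, so the configuration is convex. After relabeling, this contradicts the density of $U_{M,L}$.

Hence $\pi(\Sigma)\cap\mathbb R^M$ is null. Taking the union over $L$ proves the theorem. ∎

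### D. Proof of Theorem 5

Put $E=L-1-r\geq 0$, and let $\mathcal P$ be the space of polynomials of degree at most $E$. For distinct nodes $\mathbf s=(s_1,\dots,s_L)$, define

$$\Phi_{\mathbf s}(Q,\mathbf b,\boldsymbol\sigma)=\bigl(Q_m(s_k)\,b_k^{-1}e^{-\sigma_kf_m}\bigr)_{k,m}.$$

Here $Q\in\mathcal P^M$ and $b_k\in\mathbb C\setminus\{0\}$. The vector $\boldsymbol\sigma$ ranges over $\mathbb C^L$ in case 1) and over $j\mathbb R^L$ in case 2).

*Step 1: Reduction.* Suppose that the nodes are real and that $\Phi_{\mathbf s}$ is a submersion at a point $(Q^*,\mathbf b^*,\boldsymbol\sigma^*)$ where all its entries $\zeta_{km}$ have modulus one.

By Kronecker's theorem, the flow $\omega\mapsto(e^{j\omega f_m})_m$ visits each nonempty open subset of the torus with bounded gaps. We can thus choose $T_i\to\infty$ and real $\omega_{k,i}$ with

$$\omega_{k,i}/T_i\to s_k,\qquad e^{j\omega_{k,i}f_m}\to\zeta_{km}.$$

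Put $\lambda_k=j\omega_{k,i}+\sigma_k$ and $s_k'=\lambda_k/(jT_i)$. The maps $\Phi_{\mathbf s'}$, with $\mathbf s'$ depending on $\boldsymbol\sigma$, converge locally in $C^1$ to $\Phi_{\mathbf s}$. By the inverse function theorem, they take the values $(e^{j\omega_{k,i}f_m})_{k,m}$ at points tending to $(Q^*,\mathbf b^*,\boldsymbol\sigma^*)$.

At such a point $Q_m(s_k')=b_ke^{\lambda_kf_m}$. Define

$$g(z)=\sum_k\frac{b_k\,e^{\lambda_kz}}{\prod_{l\ne k}(s_k'-s_l')}.$$

Then $g^{(q)}(f_m)/(jT_i)^q$ is the divided difference of $s^qQ_m(s)$ at the $L$ nodes $s'_k$. It vanishes for $q<r$, since the degree is then at most $L-2$. Also $\operatorname{Re}\lambda_k=\operatorname{Re}\sigma_k$. It remains to find such a submersion point, with $\boldsymbol\sigma^*$ arbitrarily small in case 1).

*Step 2: Windows.* Let $\xi_1,\dots,\xi_L$ be the roots of $\xi^L=-1$. By evaluation at these roots, identify $x\in\mathbb C^L$ with a polynomial $\sum_{p<L}\hat x_p\xi^p$. Products of vectors are taken entrywise.

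For $0\le a\le E$, the class of $x\,\xi^{E-a}$ modulo $\mathcal P$ has coordinates

$$(\hat x_{a+1},\dots,\hat x_{a+r}). \tag{11}$$

Every window of $r$ consecutive indices in $\{1,\dots,L-1\}$ arises in this way.

*Step 3: Case 2).* Define real nodes by $\xi_k=(s_k-j)/(s_k+j)$. Take

$$Q_m^*=(s-j)^{E-a_m}(s+j)^{a_m},\qquad b_k^*=(s_k+j)^E,\qquad\boldsymbol\sigma^*=0.$$

The entries of $\Phi_{\mathbf s}$ are then $\xi_k^{E-a_m}$, which have modulus one. Division by $(s+j)^E$ identifies $\mathcal P$ with the polynomials of degree at most $E$ in $\xi=(s-j)/(s+j)$.

Write $x_k=\dot b_k/b_k$ and $y_k=\dot\sigma_k$. The logarithmic differential of $\Phi_{\mathbf s}$ is $(\dot Q_m/Q_m-x-f_my)_m$. By (11), it is onto if the quantities

$$\hat x_p+f_m\hat y_p,\qquad a_m<p\le a_m+r, \tag{12}$$

can be prescribed arbitrarily. The vector $y=\sum_{p=1}^{K-1}(c_p\xi^p-\overline{c_p}\,\xi^{-p})$ is purely imaginary. Hence $\hat y_1,\dots,\hat y_{K-1}$ are free complex numbers.

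Choose $\lfloor(2K-1)/r\rfloor$ disjoint windows in $\{1,\dots,2K-1\}$, and a second family of $\lfloor(K-1)/r\rfloor$ disjoint windows in $\{1,\dots,K-1\}$. Their total number is at least $(3K-2r)/r>M-1$, so we can assign one to each carrier. Each index is used at most twice, and only indices below $K$ are used twice. Since the carriers are distinct, (12) can be prescribed arbitrarily.

*Step 4: Case 1).* Let $P(t)=\sum_{q<M}P_qt^q$, with $P_q\in\mathcal P$ and $P_0(s_k)\ne0$ for all $k$. Expand

$$\log\frac{P(t)(s_k)}{P_0(s_k)}=\sum_{q\ge1}\Gamma_{qk}\,t^q, \tag{13}$$

and put $\Gamma(P)=(\Gamma_{qk})_{2\le q<M,\ k\le L}$. This map is rational in $P$ and the nodes.

Its differential consists of the coefficients of $t^2,\dots,t^{M-1}$ in $\dot P/P$. Multiplication by $P$ is invertible modulo $t^M$, so the differential is onto exactly when

$$(x,y)\longmapsto\bigl(xP_q+yP_{q-1}\bmod\mathcal P\bigr)_{0\le q<M},\qquad P_{-1}=0, \tag{14}$$

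maps $\mathbb C^{2L}$ onto $(\mathbb C^L/\mathcal P)^M$.

We check this at the nodes $\xi_k$. Build $(P_0,\dots,P_{M-1})$ by concatenating blocks of two types. Below, $1\le l\le r$ and $b=\lceil r/2\rceil$.

- The block $(\xi^{E-a},0)$ contributes the forms $\hat x_{a+l}$ and $\hat y_{a+l}$ to (14). They are independent and use $r$ consecutive indices.
- The block $(\xi^{E-a},\xi^{E-a-b},0)$ contributes $\hat x_{a+l}$, $\hat x_{a+b+l}+\hat y_{a+l}$ and $\hat y_{a+b+l}$. These use $r+b$ consecutive indices. They are independent, because each middle form contains a variable found in no other form: $\hat y_{a+l}$ if $l\le b$, and $\hat x_{a+b+l}$ if $l>b$.

Use one block of the second type if $M$ is odd, and blocks of the first type for the rest. They need $\lceil Mr/2\rceil\le L-1$ indices in all, so their index ranges can be chosen disjoint. Then (14) is onto. A nonzero rational minor cannot vanish for all real nodes, so $\Gamma$ is somewhere a submersion for some distinct real nodes.

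Fix such nodes. By Chevalley's theorem, the image of the set where $\Gamma$ is a submersion is constructible. It has interior points, so it contains a nonempty Zariski open set, and hence a purely imaginary vector. Thus $\Gamma$ is a submersion at some $P^*$ with $\Gamma(P^*)$ purely imaginary.

Let $\sum_{q<M}\Gamma^\epsilon_{qk}t^q$ interpolate (13) at $t=\epsilon f_1,\dots,\epsilon f_M$. As $\epsilon\to0$, its coefficients converge to the Taylor coefficients, in $C^1$ for $P$ near $P^*$. There are therefore $P^\epsilon\to P^*$ at which $(\Gamma^\epsilon_{qk})_{q\ge2}$ is a submersion with value $\Gamma(P^*)$. With $P=P^\epsilon$, put

$$Q_m^*=P(\epsilon f_m),\qquad b_k^*=P_0(s_k)e^{\Gamma^\epsilon_{0k}},\qquad\sigma_k^*=\epsilon\,\Gamma^\epsilon_{1k}=O(\epsilon).$$

The entries of $\Phi_{\mathbf s}$ at this point are $\exp\sum_{q=2}^{M-1}(\epsilon f_m)^q\Gamma^\epsilon_{qk}$, which have modulus one.

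Expand $\log\Phi_{\mathbf s}$ in the Vandermonde basis $((\epsilon f_m)^q)_m$, $q<M$. Varying $P$ controls the components $q\ge2$. Varying $\mathbf b$ and $\boldsymbol\sigma$ controls the components $q=0,1$ and changes no others. So $\Phi_{\mathbf s}$ is a submersion there, and Step 1 applies. ∎

### E. Proofs of Lemma 6 and Theorems 7 and 8

*Lemma 6.* For 1), put $\delta=\lfloor N/(2K)\rfloor B/N$, which lies between $B/(4K)$ and $B/(2K)$. The function $v\mapsto g(f+\delta v)$ solves an equation of order $2K$ with exponents $O(B)$. Its values at $v=0,\dots,2K-1$ are among the samples.

The linear map from initial data to these values depends continuously on the exponents. When the exponents vanish, it is invertible by polynomial interpolation. Its inverse is therefore bounded for small $B$, which proves 1).

For 2), put $\lambda_k=-j2\pi\tau_k$, so that $W(f)=\sum_k\alpha_k\Pi(\lambda_k)e^{\lambda_kf}$. Inverting a Vandermonde matrix gives, uniformly over the class,

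$$\max_k|\Pi(\lambda_k)|\le C\max_{q<K}|W^{(q)}(f_1)|.$$

Let $\Delta>0$ be a lower bound for the separation of the exponents within any channel of the class. Then

$$|\Pi(\lambda_k)|\ge(\Delta/2)^{K-1}\min_l|\lambda_k-\tilde\lambda_l|.$$

If all these minima are below $\Delta/2$, the nearest neighbors define a permutation and 2) follows. Otherwise $\max_k|\Pi(\lambda_k)|\ge(\Delta/2)^K$, and 2) follows because $d$ is bounded on the class. ∎

*Theorem 7.* Take carriers that satisfy Theorem 4 and are linearly independent over $\mathbb Q$. Almost all carriers do both. For $g$ of length at most $L$ with exponents in a fixed bounded set, we claim that

$$\max_{q<L}|g^{(q)}(f_1)|\le C\max_m\ \max_{q\le\lfloor(2L-2)/M\rfloor}|g^{(q)}(f_m)|. \tag{15}$$

Normalize the left side to one. The exponents and initial data then range over a compact set. The maximum on the right is continuous on this set, and it never vanishes by Theorem 4. This proves (15). By continuity, (15) also holds for nearby carriers.

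Put $\nu=\lfloor(4K-2)/M\rfloor\le2K-1$ and $g=H-\tilde H$. Since $W=\Pi(D)g$, Lemma 6 and (15) with $L=2K$ give

$$d(\theta,\tilde\theta)\le C\max_{q<2K}|g^{(q)}(f_1)|\le C\max_{m,\ q\le\nu}|g^{(q)}(f_m)|\le CB^{-\nu}\|\mathbf h-\tilde{\mathbf h}\|_\infty .$$

This proves the upper bounds.

Let $r$ be either of the claimed lower bounds. If $r=0$, any pair with $d>0$ suffices. Otherwise take a sum of $2K$ exponentials vanishing to order at least $r$ at all carriers, from Theorem 5 if $M\ge3$ and from (2) if $M=2$. Its delays satisfy $|\operatorname{Im}\tau_k|\le\eta$, and a common real shift makes their real parts positive.

Let $H$ consist of $K$ of its terms, and let $-\tilde H$ consist of the others. Then $d>0$, while Taylor's theorem gives $\|\mathbf h-\tilde{\mathbf h}\|_\infty\le CB^r$. Every class containing this pair has $\kappa_\Theta(B)\ge B^{-r}/C$. ∎

*Theorem 8.* The lower bound follows by taking equal phases for the two channels. For the upper bound, the data difference in subband $m$ consists of samples of

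$$g_m=e^{j\phi_m}H-e^{j\tilde\phi_m}\tilde H,\qquad\text{and}\qquad\Pi(D)g_m=e^{j\phi_m}W.$$

The function $W$ has length at most $K$ and is the same for all subbands. Put $\nu'=\lfloor(2K-2)/M\rfloor$, so that $K+\nu'<2K$. Lemma 6 and (15) with $L=K$ give

$$d(\theta,\tilde\theta)\le C\max_{m,\ q\le\nu'}|W^{(q)}(f_m)|\le C\max_{m,\ q\le K+\nu'}|g_m^{(q)}(f_m)|\le CB^{-(K+\nu')}\|\mathbf h-\tilde{\mathbf h}\|_\infty .$$

This proves the theorem. ∎
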